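# Testing Inequalities Linear in Nuisance Parameters without a Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cox, Shi, and Shimizu (2025) show that their generalized conditional chi-squared (GCC) test is uniformly asymptotically valid under a stable rank condition on the estimated Jacobian. Without that condition, its null rejection probability can be arbitrarily close to one. This paper adds a check to the GCC test that makes the condition unnecessary. The resulting test controls size in finite samples in the normal model, and is uniformly asymptotically valid with no restriction on the Jacobian or on the nuisance parameters. It needs only convex programs and chi-squared quantiles, with no simulation, sample splitting, or tuning sequence. When the rank is stable and the identified set is bounded, it agrees with the GCC test with probability approaching one, under the null and under local alternatives. It also detects alternatives at the optimal rate. As a by-product, the GCC test itself is shown to be valid in cases where the rank is unstable.

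**Keywords:** Conditional Chi-Squared Test, Estimated Jacobian, Moment Inequalities, Uniform Inference, Weak Identification

## 1 Introduction

This paper studies tests of whether a system $C\delta\le b$ has a solution $\delta$ when both $C$ and $b$ are estimated. The problem covers specification tests and subvector inference for linear moment inequalities, as well as inference on bounds defined by linear programs.

For known $C$, Cox and Shi (2023), hereafter CS23, compare a quasi-likelihood ratio statistic with a chi-squared quantile whose degrees of freedom (DoF) depend on the active inequalities. Cox, Shi, and Shimizu (2025), hereafter CSS25, extend this to estimated $C$. Their main result, Theorem 3, is that the GCC test has correct asymptotic size if certain submatrices of the Jacobian have the same rank in the sample, in the population, and in the limit. They leave the removal of this condition open. Section 2 shows that it fails in one of their own simulation designs, and that its failure can be severe.

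The first contribution is a *certified* GCC (CGCC) test that needs no rank condition (Theorem 1). The nuisance parameters may be partially identified, weakly identified, or unbounded. The test is a fixed function of the estimates and their estimated variance, and it has level $\alpha$ at every sample size when the estimates are normal with known variance.

The second contribution is that this robustness costs no first-order power in regular problems. Under stable rank and a bounded identified set, the CGCC and GCC tests are asymptotically the same test (Theorem 2). They also coincide when $\delta$ is point identified and the variance is nonsingular, whatever the ranks are. This gives a new validity result for the GCC test (Corollary 1). Without any rank condition, the CGCC test is consistent against alternatives whose distance from the null is of larger order than $n^{-1/2}$ (Theorem 3).

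The argument has to overcome three difficulties. First, the null set is not convex, and the GCC statistic measures the distance to a random polyhedral approximation of it. I bound the approximation error by an observable index that pairs nearly optimal primal and dual solutions. Second, the DoF can jump under arbitrarily small changes in a polyhedron. I prove a version of the CS23 inequality that tolerates such changes, with constants free of the number of inequalities. Third, the error bound is local, and localization ordinarily uses up part of the level in advance. Here that part is chosen after seeing the data. This is possible because one sample that passes the check certifies the approximations built from all nearby samples.

Three lines of work are related. The first concerns linear systems with estimated coefficients. Goff and Mbakop (2025) obtain uniform validity under rank conditions, which Liu (2025) argues can fail in applications. Bai et al. (2026) use sample splitting, need milder rank conditions, and allow growing dimension. They report that the GCC test tends to be more powerful in their designs. Budanova and Mbakop (2026) obtain uniform validity when $\delta$ has known bounds, by solving a nonconvex program in each bootstrap draw. They ask for a procedure that is tractable and less conservative. To my knowledge, no earlier test is both valid without a rank condition and asymptotically equivalent to the GCC test.

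The second line localizes a nuisance parameter with a first-step confidence set (Berger and Boos, 1994; Chaudhuri and Zivot, 2011; Romano, Shaikh, and Wolf, 2014). I use that idea, but without a prespecified first-step level.

The third line uses the geometry of the null set. The idea that an observable bound on nonlinearity can justify a nearly standard critical value is due to Andrews and Mikusheva (2016), who treat smooth null manifolds. The null sets here have corners and singularities.

The results have two limitations. The constants in the check are worst-case constants, so the equivalence in Theorem 2 may require extremely large samples, and I make no claim about finite-sample power. Also, outside the normal model the dimensions are held fixed.

Section 2 gives the setup, Section 3 defines the test, Section 4 states the results, and Section 5 concludes. Appendix A proves the theorems, using lemmas proved in Appendix B.

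## 2 Setup and Examples

The reduced-form parameters are $\mu\in\mathbb R^k$ and $\Pi\in\mathbb R^{k\times m}$. Collect them in $\theta=(\mu',\mathrm{vec}(\Pi)')'\in\mathbb R^N$, where $N=k(m+1)$. Let $G(\delta)=(1,\delta')\otimes I_k$, so that $G(\delta)\theta=\mu+\Pi\delta$. As in CSS25, the hypothesis is
$$H_0:\quad B(\mu+\Pi\delta)+D\delta\le d\ \text{ for some }\delta\in\mathbb R^m,\tag{1}$$
where $B$, $D$, and $d$ are known and have $d_C$ rows. Let $\Theta_0$ be the set of $\theta$ satisfying (1), assumed nonempty. The Jacobian is $C=B\Pi+D$.

The estimators are $\bar\theta_n$, with components $\bar\mu_n$ and $\bar\Pi_n$, and $\bar C_n=B\bar\Pi_n+D$. The estimated variance of $\bar\theta_n$ is $\bar\Omega_n/n$. A subscript $K$ selects the rows indexed by $K$. Fix $\alpha\in(0,1/2]$, and let $cv(s,a)$ be the $1-a$ quantile of $\chi^2_s$.

The GCC test has two steps. First, $(\tilde\mu,\tilde\delta)$ minimizes $(\bar\mu_n-\mu)'\hat\Upsilon_n(\bar\mu_n-\mu)$ subject to $B\mu+\bar C_n\delta\le d$, where $\hat\Upsilon_n$ is positive definite and $\tilde\delta$ has the smallest norm among minimizers. Then, with $\tilde\Sigma=G(\tilde\delta)\bar\Omega_nG(\tilde\delta)'$,
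$$T_n=\min_{\mu,\delta:\ B\mu+\bar C_n\delta\le d}n(\bar\mu_n-\mu)'\tilde\Sigma^{-1}(\bar\mu_n-\mu).$$
Let $(\hat\mu,\hat\delta)$ be a measurably chosen minimizer, with active set $\hat K$. The GCC test rejects if $T_n>cv(\hat s,\alpha)$, where
$$\hat s=\mathrm{rk}([B,D]_{\hat K})-\mathrm{rk}(\bar C_{n,\hat K}).$$
By convention, no test in this paper rejects when $\tilde\Sigma$ is singular.

The stable rank condition, Assumption 2 of CSS25, concerns sequences of true Jacobians $C_n\to C_\infty$. It requires
$$\mathrm{rk}(\bar C_{n,K})=\mathrm{rk}(C_{n,K})=\mathrm{rk}(C_{\infty,K})\tag{2}$$
with probability approaching one (w.p.a.1). This must hold for every set $K$ of inequalities that can bind together in the limit and that contains $K^=$, the rows representing equalities.

**Example 1 (Interval outcomes).** Take the design in Section 5.2 of CSS25 with a constant as the only control. Each cell $(X_2,Z_e)=(x,z)$ contributes two inequalities, with Jacobian rows $\pm\frac14(\mathbb E[X_1|Z_e=z],1)$. At an endpoint of the identified set for the coefficient on $X_2$, a lower and an upper inequality bind in two cells with the same $z$. These two rows have rank one in the population. In the sample they have rank two unless the two cell means of $X_1$ coincide. So (2) fails at a fixed distribution.

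**Example 2 (Size near one).** Let $k=2$, $m=1$, $B=\hat\Upsilon_n=I$, $D=d=0$, and $\mu=-\Pi=\iota/\sqrt n$ with $\iota=(1,1)'$. The null holds with $\delta=1$. Let
$$a=\sqrt n\bar\mu_n=\iota+\sigma Z_a,\qquad b=\sqrt n\bar\Pi_n=-\iota+\sigma Z_b+\sigma^{-1}Z_c\,(1,-1)',$$
where $Z_a,Z_b\in\mathbb R^2$ and $Z_c\in\mathbb R$ are independent standard normals and the variance is known. Assumption 1 of CSS25 holds for each $\sigma>0$, and the distribution of $T_n$ does not depend on $n$.

The first step minimizes the convex function $\|(a+b\delta)_+\|^2$. As $\sigma\to0$, the point $\delta_u=-a'b/\|b\|^2$ is $O_p(\sigma^2)$ and $a+b\delta_u\to_p\iota$. Hence $\tilde\delta=\delta_u$ w.p.a.1, and $\tilde\Sigma=O_p(\sigma^2)$. It follows that $T_n\ge\|a+b\delta_u\|^2/\|\tilde\Sigma\|\to_p\infty$ while $\hat s\le2$, so the null rejection probability tends to one. This parallels the distortion of overidentification tests under weak instruments (Staiger and Stock, 1997).

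## 3 The Certified Conditional Chi-Squared Test

The test compares the strength of a GCC rejection with a bound on the error caused by estimating the Jacobian. Both are defined in standardized units. Let
$$\mathcal P=\{(u,\delta):B(\bar\mu_n+n^{-1/2}\tilde\Sigma^{1/2}u)+\bar C_n\delta\le d\},\qquad U=\{u:(u,\delta)\in\mathcal P\text{ for some }\delta\}.$$
Let $\tilde u$ and $\hat u$ be the points of $U$ corresponding to $\tilde\mu$ and $\hat\mu$. Then $\hat u$ is the point of $U$ nearest the origin, and $T_n=\|\hat u\|^2$.

The subspace $\mathcal T=\{v:B_{\hat K}\tilde\Sigma^{1/2}v\in\mathrm{span}(\bar C_{n,\hat K})\}$ has dimension $k-\hat s$. A small move from $\hat u$ along $\mathcal T$ can be offset in the active rows by a small change in $\delta$. Therefore the margin
$$\hat\eta=\sup\{\eta:\hat u+v\in U\text{ for all }v\in\mathcal T\text{ with }\|v\|\le\eta\}$$
is positive, possibly infinite. In particular, $T_n>0$ implies $\hat s\ge1$. Let $\hat p=\Pr(\chi^2_{\hat s}\ge T_n)$ be the GCC $p$-value, and measure the strength of the rejection by
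$$\hat\beta=\min\{\alpha-\hat p,\ \hat\eta,\ \Pr(\chi^2_N>\|\tilde u\|^2)\}.\tag{3}$$
The GCC test rejects if and only if $\hat\beta>0$.

Next, let
$$E(\delta)=\tilde\Sigma^{-1/2}[G(\delta)-G(\tilde\delta)]\bar\Omega_n^{1/2}.$$
Its squared Frobenius norm is $(\delta-\tilde\delta)'Q(\delta-\tilde\delta)$ for a positive semidefinite matrix $Q$. Thus $\nu(\delta)=\sqrt m\|Q^{1/2}(\delta-\tilde\delta)\|_\infty$ bounds the operator norm of $E(\delta)$. For $\rho>0$, define
$$\begin{aligned}
\mathcal D(\rho)&=\{\delta:(u,\delta)\in\mathcal P\text{ for some }\|u\|\le\rho(1+\nu(\delta))\},\\
w&=\sup\nolimits_{\delta\in\mathcal D(\rho)}\nu(\delta),\qquad t=\rho(1+w),\\
\Delta&=\{\delta:(u,\delta)\in\mathcal P\text{ for some }\|u\|\le t\},\\
\Lambda&=\{\lambda:\|\lambda\|\le1,\ \lambda'u\le t\text{ for all }u\in U\}.
\end{aligned}$$
The sets $\Delta$ and $\Lambda$ collect nearly optimal primal and dual solutions. The error index is
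$$\epsilon(\rho)=\sup_{\delta\in\Delta,\ \lambda\in\Lambda}\|E(\delta)'\lambda\|.\tag{4}$$
Set $\epsilon(\rho)=\infty$ if $w=\infty$, and take suprema over empty sets to be zero. The index is nondecreasing in $\rho$.

Let $R(\beta)=cv(N,\beta/4)^{1/2}$ and $c_0=cv(k,\alpha/2)^{1/2}$. **The CGCC test rejects if either of the following holds:**

- **(R1)** $\hat\beta>0$ and $N^3\hat\rho^2\epsilon(\hat\rho)\le(\hat\beta/10)^4$, where $\hat\rho=5R(\hat\beta)$.
- **(R2)** $\mathcal D(c_0)$ is empty.

**Remarks:** (1) Either condition implies that the GCC test rejects. For (R2), this is because $\|\hat u\|>c_0$. If the Jacobian is known, then $E(\delta)=0$ and the two tests are identical.

(2) Only convex programs are needed.

- The set $\mathcal D(\rho)$ is a union of $2m$ convex sets, one for each affine piece of $\nu$. So $w$ and (R2) each take $2m$ second-order cone programs.
- One linear program finds the largest $\eta'$ such that $\hat u\pm\eta'v_i\in U$ for every $v_i$ in an orthonormal basis of $\mathcal T$. Then $\eta'/\sqrt k\le\hat\eta\le\eta'$.
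- By linear programming duality, maximizing a linear function over $\Lambda$ is a cone program. With $O(k^2\log(2k))$ such programs, the algorithm of Awerbuch and Kleinberg (2008), run in the span of $\Lambda$, finds at most $k$ points $\lambda_i\in\Lambda$ that generate $\Lambda$ with coefficients in $[-2,2]$. Computing $\epsilon'=\max_i\sup_{\delta\in\Delta}\|E(\delta)'\lambda_i\|_\infty$ takes at most $2kN$ more, and $\epsilon'\le\epsilon(\rho)\le2k\sqrt N\epsilon'$.

All results below hold, with the same proofs, when $\hat\eta$ is replaced by $\eta'/\sqrt k$ and $\epsilon(\rho)$ by $2k\sqrt N\epsilon'$.

## 4 Theoretical Properties

This section gives three results: validity without a rank condition, equivalence with the GCC test in regular problems, and the rate of detection.

### 4.1 Validity without a Rank Condition

Let $\mathcal F_{n0}$ be a set of distributions $F$ whose reduced-form parameter $\theta_F$ lies in $\Theta_0$. The vector $d=d_n$ may depend on $n$.

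**Assumption 1.** For any sequence $F_n\in\mathcal F_{n0}$, each subsequence has a further subsequence along which, w.p.a.1,
$$\bar\theta_n=\theta_{F_n}+J_n\xi_n\quad\text{and}\quad\bar\Omega_n/n=J_nA_nA_n'J_n'.\tag{5}$$
Here $J_n$ is a nonrandom $N\times N$ matrix, $\xi_n\to_dN(0,I_N)$, and $A_n\to_pI_N$, possibly on an enlarged probability space.

**Remarks:** (1) The assumption concerns only the estimators, and $J_n$ may be singular. It holds if $\sqrt n(\bar\theta_n-\theta_{F_n})\to_dN(0,\Omega_\infty)$ and $\bar\Omega_n\to_p\Omega_\infty$ with $\Omega_\infty$ nonsingular.

(2) It also holds for the sample mean and variance of i.i.d. vectors $W_i$ with arbitrary variance $\Omega_F$, provided $(\Omega_F^+)^{1/2}(W_i-\theta_F)$ has a uniformly bounded moment of order greater than two. Take $J_n=(\Omega_{F_n}/n)^{1/2}$, and fill the null space of $\Omega_{F_n}$ with independent normals.

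(3) For singular $\Omega_\infty$, (5) asks for relative accuracy of $\bar\Omega_n$, which CSS25 do not require. On the other hand, it does not impose their compactness, limit feasibility, or limit invertibility conditions.

**Theorem 1.** *(a) Suppose $\bar\theta_n\sim N(\theta,\Omega/n)$ and $\bar\Omega_n=\Omega$. For every $n$, every positive semidefinite $\Omega$, and every $\theta\in\Theta_0$, the CGCC test rejects with probability at most $\alpha$.*

*(b) Under Assumption 1,*
$$\limsup_{n\to\infty}\ \sup_{F\in\mathcal F_{n0}}P_F(\text{the CGCC test rejects})\le\alpha.$$

**Remarks:** (1) The CGCC test rejects only if the GCC test does, so the conclusion of (b) also holds under the assumptions of CSS25. The new test is therefore valid wherever their Theorem 3 applies, and in Examples 1 and 2 as well.

(2) The constants in (R1) come from the proof and are not optimized. Unless the Jacobian is estimated very precisely, rejections will come from the conservative condition (R2). One may also reject whenever $\hat\beta\ge\alpha/2$ and some other valid test of level $\alpha/4$ rejects. The proof shows that this preserves Theorem 1.

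### 4.2 Equivalence with the GCC Test

Now let $F_n$ be any sequence, null or not, with parameters $\theta_n$, $\mu_n$, $\Pi_n$, and $C_n$. Measure the population violation at $\delta$ by
$$r_n(\delta)=\inf\{\|\mu-\mu_n\|:B\mu+C_n\delta\le d_n\}.$$

**Assumption 2.** (i) $\theta_n\to\theta_\infty$, $d_n\to d_\infty$, $\sqrt n(\bar\theta_n-\theta_n)\to_dN(0,\Omega_\infty)$, $\bar\Omega_n\to_p\Omega_\infty$, and $\hat\Upsilon_n$ has a nonrandom positive definite probability limit.

(ii) $r_n(\delta_n)=O(n^{-1/2})$ for some bounded sequence $\delta_n$.

(iii) One of the following holds.

- **(A)** The set $\Delta_\infty=\{\delta:B\mu_\infty+C_\infty\delta\le d_\infty\}$ is bounded. The matrix $\Sigma_\infty=G(\delta^*)\Omega_\infty G(\delta^*)'$ is nonsingular, where $\delta^*$ is the minimum-norm point of $\Delta_\infty$. Equation (2) holds w.p.a.1 for $K^=\subseteq K\subseteq K^\dagger$, where $K^\dagger$ is the set of inequalities that bind on all of $\Delta_\infty$.
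- **(B)** $\Omega_\infty$ is nonsingular, and there is a point $\delta^*$ such that, for every $a>0$,
$$\sup\{\|\delta-\delta^*\|:\sqrt n\,r_n(\delta)\le a(1+\|\delta\|)\}\to0.$$

**Remark:** Part (ii) allows null sequences and local alternatives. When $\Delta_\infty$ is bounded, (A) follows from the assumptions of CSS25, along their subsequences. Condition (B) involves no ranks. Its second part holds whenever $\Delta_\infty$ is a single point, and it also permits identification that weakens more slowly than $n^{-1/2}$.

**Theorem 2.** *Under Assumption 2, the probability that the CGCC and GCC tests disagree tends to zero.*

Under (B), Assumption 1 holds along the sequence. Theorems 1 and 2 then give a result for the unmodified test.

**Corollary 1.** *Suppose that for any sequence $F_n\in\mathcal F_{n0}$, each subsequence has a further subsequence satisfying Assumption 2 with condition (B). Then*
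$$\limsup_{n\to\infty}\ \sup_{F\in\mathcal F_{n0}}P_F(T_n>cv(\hat s,\alpha))\le\alpha.$$

**Remark:** For example, consider $\mu+\Pi\delta\le0$ with $\mu=0$, $\Pi=(1,0,-1)'$, and nonsingular $\Omega_\infty$. The second row violates Assumption 2 of CSS25, and also the relaxed Assumption 4 in their supplement. Corollary 1 applies because $\Delta_\infty=\{0\}$.

### 4.3 Power without a Rank Condition

**Theorem 3.** *Suppose $\sqrt n(\bar\theta_n-\theta_n)$, $\bar\Omega_n$, $\hat\Upsilon_n$, $\hat\Upsilon_n^{-1}$, and $(1+\|\tilde\delta\|^2)\tilde\Sigma^{-1}$ are $O_p(1)$. If $\sqrt n\,\mathrm{dist}(\theta_n,\Theta_0)\to\infty$, then the CGCC test rejects w.p.a.1.*

**Remark:** The condition on $\tilde\Sigma$ holds if $\bar\Omega_n^{-1}=O_p(1)$. The rate is optimal. In the nonsingular normal model, the Neyman–Pearson lemma keeps the power of any level-$\alpha$ test away from one at distance $O(n^{-1/2})$ from $\Theta_0$.

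## 5 Conclusion

The stable rank condition cannot simply be deleted from the GCC validity theorem. It can be replaced by a check, computed with convex programs, that controls size at every configuration of the Jacobian and is asymptotically inactive in regular problems. Reducing the constants in the check to a size useful in ordinary samples remains open.

## Appendix A: Proofs of Theorems 1–3

Let $\Phi_N$ be the standard normal measure on $\mathbb R^N$. Say that $\delta$ *solves* $\theta$ if $BG(\delta)\theta+D\delta\le d$. The linearization of $\Theta_0$ at $(\theta^\circ,\delta^\circ)$ is the polyhedron
$$L(\theta^\circ,\delta^\circ)=\{\theta:B[G(\delta)\theta^\circ+G(\delta^\circ)(\theta-\theta^\circ)]+D\delta\le d\text{ for some }\delta\}.$$

Each sample has its *own coordinates*, in which $x\in\mathbb R^N$ represents $\bar\theta_n+n^{-1/2}\bar\Omega_n^{1/2}x$. Sets of parameters are identified with their preimages. Any square matrix $O$ with $OO'=\bar\Omega_n$ can serve as $\bar\Omega_n^{1/2}$, since the choice affects neither $\nu$ nor $\epsilon$. Put $H=\tilde\Sigma^{-1/2}G(\tilde\delta)\bar\Omega_n^{1/2}$, so that $HH'=I_k$. In these coordinates,
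$$\begin{aligned}
\Theta_0&=\{x:(Hx+E(\delta)x,\delta)\in\mathcal P\text{ for some }\delta\},\\
L(y,\delta^\circ)&=\{x:(Hx+E(\delta)y+E(\delta^\circ)(x-y),\delta)\in\mathcal P\text{ for some }\delta\}.
\end{aligned}\tag{6}$$
The sample's own linearization is $\hat L=L(0,\tilde\delta)=\{x:Hx\in U\}$. Its point nearest the origin is $H'\hat u$. Also, $\tilde\delta$ solves the point $H'\tilde u$.

### A.1 Proof of Theorem 1

Fix $n$, a null distribution $F$, the matrix $J$, and numbers $\zeta\in[0,1/20]$ and $\underline\beta>0$. Call an outcome *regular* if (5) holds, $\tilde\Sigma$ is nonsingular, and $\|A-I\|$ and $\|A^{-1}-I\|$ are at most $\zeta$. Let $\mathcal E$ be the set of regular outcomes at which either (R2) holds, or (R1) holds with $\hat\beta\ge\underline\beta$.

**Claim.** There is a nonrandom set $\mathcal G$ with $\Phi_N(\mathcal G)\le\alpha$ such that, on $\mathcal E$, some point of $\mathcal G$ lies within $6\zeta(1+\|\xi\|)$ of $\xi$.

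Work in the common coordinates in which $x$ represents $\theta_F+Jx$. Then $0\in\Theta_0$. Taking $\bar\Omega_n^{1/2}=\sqrt nJA$, a point $x$ in an outcome's own coordinates is $\xi+Ax$ in the common ones. Lengths in the two systems differ by a factor of at most $1+\zeta$. By (6), a null point with own norm at most $c_0$ would give an element of $\mathcal D(c_0)$. Hence
$$\text{(R2) implies }\ \mathrm{dist}(\xi,\Theta_0)\ge c_0/(1+\zeta).\tag{7}$$
Call a regular outcome an *anchor* if (R1) holds, $\hat\beta\ge\underline\beta$, and $\|\xi\|\le R(\hat\beta)$.

**Step 1: No anchor exists.** Let $\delta_F$ solve $\theta_F$. The subspace $S=\{x:G(\delta_F)Jx=0\}$ lies in $\Theta_0$ and has codimension at most $k$. Take
$$\mathcal G=\{x:\|x\|>R(\alpha)\}\cup\{x:\mathrm{dist}(x,S)\ge c_0\},$$
so that $\Phi_N(\mathcal G)\le3\alpha/4$. If (R1) holds with $\hat\beta\ge\underline\beta$, then $\|\xi\|>R(\hat\beta)\ge R(\alpha)$. If (R2) holds, then $(1+\zeta)\xi\in\mathcal G$ by (7). This proves the claim in this case.

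**Step 2: Constructing $\mathcal G$ from an anchor.** Otherwise, fix one anchor whose value of $\hat\beta$, denoted $\beta$, is at most twice the infimum over all anchors. Its linearization $L_0$ is a fixed polyhedron. Put
$$R=R(\beta),\qquad\ell=\frac{\beta^2}{60N^{3/2}},\qquad\kappa=\frac{\ell^2}{8R}=\frac{\beta^4}{28800N^3R}.$$
We have $R\ge1$, and Markov's inequality gives $R^2\le4N/\beta$, so $\ell R\le1/4$. At the anchor, $\hat\rho=5R$ and (R1) gives
$$\hat\rho\,\epsilon(\hat\rho)\le\frac{\beta^4}{50000N^3R}\le\frac{\kappa}{1+\zeta}.$$

Suppose $\|y\|\le R$, $\|x-y\|\le2R$, and $\delta^\circ$ solves a point of norm at most $3R$. In the anchor's own coordinates, both $\|y\|+\|x-y\|$ and the norm of that point are at most $4.2R$. So Lemma 2 applies to the anchor with $\rho=5R$. For $\mathcal M=\Theta_0$ or $\mathcal M=L(y,\delta^\circ)$, it gives
$$x\in\mathcal M\Rightarrow\mathrm{dist}(x,L_0)\le\kappa,\qquad x\in L_0\Rightarrow\mathrm{dist}(x,\mathcal M)\le\kappa.\tag{8}$$
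For $\mathcal M=\Theta_0$ one can always take $\delta^\circ=\delta_F$. In particular, $\mathrm{dist}(0,L_0)\le\kappa$.

Let $\mathcal R$ be the set in Lemma 1 with $W=L_0$, $a=\alpha-\beta/2$, and $\eta=\beta/3$. Take $\mathcal G=\mathcal R\cup\{x:\|x\|>R\}$. Then
$$\Phi_N(\mathcal G)\le(\alpha-\beta/2)+2\kappa+\beta/5+\beta/4\le\alpha.$$
It remains to treat outcomes in $\mathcal E$ at which $y=\xi$ satisfies $\|y\|\le R$.

**Step 3: Rejection through (R1).** If $\hat\beta<\beta$, then $\|y\|\le R(\hat\beta)$, so this outcome is itself an anchor. In all cases, therefore, $\hat\beta\ge\beta/2$. By (3),
$$T_n\ge cv(\hat s,a),\qquad\hat\eta\ge\beta/2,\qquad\sqrt{T_n}\le\|\tilde u\|\le R.$$
The point $y+AH'\tilde u$ has norm at most $3R$ and is solved by $\tilde\delta$. Hence (8) applies to this outcome's linearization $\hat L$.

Let $g=-H'\hat u$, $q=y-Ag$, and $V=A\{v:Hv\in\mathcal T\}$. Then $V$ has dimension $N-\hat s$. For $v\in V$ with $\|v\|\le\beta/3$, we have $q+v\in\hat L$ and $\|q+v-y\|\le2R$. Thus $\mathrm{dist}(q+v,L_0)\le\kappa$.

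The vector $(A')^{-1}g$ is an outward normal to $\hat L$ at $q$. Set
$$y^*=q+\sqrt{T_n}\,\frac{(A')^{-1}g}{\|(A')^{-1}g\|}.\tag{9}$$
Then $\mathrm{dist}(y^*,\hat L)=\|y^*-q\|=\sqrt{T_n}$. Since $\|g\|=\sqrt{T_n}$, also $\|y^*-y\|\le3\zeta\sqrt{T_n}$.

The projection of $y^*$ onto $L_0$ is within $\sqrt{T_n}+\kappa$ of $y^*$, and hence within $2R$ of $y$. Applying (8) to that projection gives
$$\sqrt{T_n}\le\mathrm{dist}(y^*,L_0)+\kappa.$$
Therefore either $y^*\in\mathcal R$ or $\|y^*\|>R$, and in both cases $y^*\in\mathcal G$. The last display also gives $\sqrt{T_n}\le\|y\|+3\zeta\sqrt{T_n}+2\kappa$, so $\sqrt{T_n}\le2(1+\|y\|)$. Thus $\|y^*-y\|\le6\zeta(1+\|y\|)$.

**Step 4: Rejection through (R2).** Let $q$ be the projection of $y$ onto $L_0$. Since $\|q-y\|\le R+\kappa$, (7) and (8) give
$$c_0/(1+\zeta)\le\mathrm{dist}(y,\Theta_0)\le\|y-q\|+\kappa.$$
As $c_0>1$, we have $y\ne q$. Obtain $y^*$ by moving $y$ away from $q$ by the distance $\zeta\,\mathrm{dist}(y,\Theta_0)$, which is at most $\zeta\|y\|$. Then $y^*$ also projects to $q$, and
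$$\mathrm{dist}(y^*,L_0)+\kappa\ge c_0\ge cv(k,a)^{1/2},$$
because $a\ge\alpha/2$. The polyhedron $L_0$ is invariant under translation by a subspace $V$ of dimension $N-k$, namely the anchor's $A\ker H$. So $y^*\in\mathcal G$, using $s=k$ in Lemma 1. This proves the claim.

**Step 5: Conclusion.** For (a), take $J=(\Omega/n)^{1/2}$, $A=I$, $\zeta=0$, and $\xi\sim N(0,I_N)$. The claim gives $P(\mathcal E)\le\alpha$. Now let $\underline\beta\downarrow0$.

For (b), take a subsequence that attains the limit superior and satisfies (5). Choose $\zeta_n\to0$ so slowly that the bounds on $A_n$ hold w.p.a.1. Choose $\underline\beta_n>0$ with $P(0<\hat\beta<\underline\beta_n)\le1/n$. By the claim, the rejection probability is at most $P(\mathrm{dist}(\xi_n,\mathcal G_n)\le z_n)+o(1)$ for some $z_n\to0$.

Each $\mathcal G_n$ is described by one of two fixed first-order formulas over the reals. Their real parameters are the coefficients defining $S$ or $L_0$, the radii and tolerances, and finitely many critical values. Lemma 3 therefore bounds the limit superior by $\limsup_n\Phi_N(\mathcal G_n)\le\alpha$. ∎

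For Remark (2) after Theorem 1, note that Step 1 leaves $\alpha/4$ unused. Step 3 uses (R1) only to obtain $\hat\beta\ge\beta/2$, which also follows from $\hat\beta\ge\alpha/2$.

### A.2 Proof of Theorem 2

It suffices to prove three statements:

- (I) $\|\tilde u\|=O_p(1)$.
- (II) $\epsilon(\rho)\to_p0$ for each fixed $\rho$.
- (III) $\lim_{z\downarrow0}\limsup_nP\big(\hat\eta<z\text{ or }\min_{1\le s\le k}|T_n^{1/2}-cv(s,\alpha)^{1/2}|<z\big)=0$.

Indeed, (I) and (III) give $\lim_{z\downarrow0}\limsup_nP(0<\hat\beta<z)=0$. If $\hat\beta\ge z$, then $\hat\rho\le5R(z)$, so by (II) condition (R1) holds outside an event of vanishing probability.

Say that $\delta$ *supports* $\mu$ if $B\mu+\bar C_n\delta\le d_n$. Note that
$$B\mu+C_n\delta\le d_n\iff\delta\text{ supports }\mu-(\bar\Pi_n-\Pi_n)\delta.\tag{10}$$
By Assumption 2(ii), it follows that $\tilde\mu-\bar\mu_n=O_p(n^{-1/2})$. So (I) holds once $\tilde\Sigma$ is shown to have a nonsingular limit.

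#### A.2.1 Condition (A)

Call $K$ *relevant* if $K^=\subseteq K\subseteq K^\dagger$. Let $M_K$, $M_{K,n}$, and $\bar M_{K,n}$ project onto the orthogonal complements of the column spaces of $C_{\infty,K}$, $C_{n,K}$, and $\bar C_{n,K}$. Put
$$h_{K,n}=\sqrt nM_{K,n}(d_n-B\mu_n)_K.$$
It is enough to argue along a subsequence on which each $h_{K,n}$ either converges to some $h_K$ or diverges in norm.

By the almost sure representation theorem, assume that the convergence in Assumption 2(i) is almost sure and that (2) holds eventually for relevant $K$. Write $Z_0$ and $Z_1$ for the limits of $\sqrt n(\bar\mu_n-\mu_n)$ and $\sqrt n(\bar\Pi_n-\Pi_n)$. Recall that when matrices converge without changing rank, so do their Moore–Penrose inverses, ranges, and kernels.

**Step 1: Supporting values.** Suppose $\delta^n$ supports $\mu^n$ and $\|\mu^n-\mu_\infty\|=o(1+\|\delta^n\|)$. If $\delta^n$ were unbounded, a limit point $\gamma$ of $\delta^n/\|\delta^n\|$ would satisfy $C_\infty\gamma\le0$. This is impossible because $\Delta_\infty$ is nonempty and bounded. So $\delta^n$ is bounded, and its limit points lie in $\Delta_\infty$.

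Let $\delta^\circ$ lie in the relative interior of $\Delta_\infty$. Then $\bar C_{n,K^\dagger}(\delta^n-\delta^\circ)\to0$, and hence
$$\delta^\circ+\bar C_{n,K^\dagger}^+\bar C_{n,K^\dagger}(\delta^n-\delta^\circ)\to\delta^\circ.$$
This sequence gives the rows in $K^\dagger$ the same values as $\delta^n$ does. So it eventually supports $\mu^n$, with every row outside $K^\dagger$ slack.

Taking $\mu^n=\tilde\mu$ gives $\limsup\|\tilde\delta\|\le\|\delta^\circ\|$ for every such $\delta^\circ$. Therefore $\tilde\delta\to\delta^*$ and $\tilde\Sigma\to\Sigma_\infty$, which proves (I). Also $\nu(\delta)=O(1+\|\delta\|)$. By the first paragraph, $w$ and $t$ are then bounded for fixed $\rho$, and sequences in $\Delta$ are bounded with limit points in $\Delta_\infty$.

**Step 2: A consequence of stable rank.** Let $K$ be relevant and $\gamma\in\Delta_\infty-\Delta_\infty$. Since $C_{\infty,K}\gamma=0$, there are $\gamma_n\to\gamma$ with $C_{n,K}\gamma_n=0$. Then $\bar M_{K,n}B_K\sqrt n(\bar\Pi_n-\Pi_n)\gamma_n=0$. In the limit,
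$$M_KB_KZ_1\gamma=0\quad\text{for all such }\gamma,\text{ almost surely.}\tag{11}$$

**Step 3: Proof of (II).** Take $\delta^n\in\Delta$ and $\lambda^n\in\Lambda$ along a subsequence on which $\delta^n\to\delta\in\Delta_\infty$ and $l_n=\tilde\Sigma^{-1/2}\lambda^n\to l$. Linear programming duality gives $\psi_n\ge0$ with
$$B'\psi_n=l_n,\qquad\bar C_n'\psi_n=0,\qquad\psi_n'(d_n-B\bar\mu_n)\le t/\sqrt n.$$
Choose a basic optimal solution, so that the rows of the fixed matrix $[B,D]$ in its support are linearly independent. Since $B'\psi_n=l_n$ and $D'\psi_n=-\bar\Pi_n'l_n$ are bounded, so is $\psi_n$.

A limit point $\psi$ satisfies $\psi\ge0$, $B'\psi=l$, $C_\infty'\psi=0$, and $\psi'(d_\infty-B\mu_\infty-C_\infty\delta^\circ)\le0$. Thus $\psi$ vanishes outside $K^\dagger$, and $\psi_{K^\dagger}=M_{K^\dagger}\psi_{K^\dagger}$. By (11), with $l$ and $\delta$ treated as constants,
$$\|E(\delta^n)'\lambda^n\|^2\to\mathrm{Var}\big(l'Z_1(\delta-\delta^*)\big)=0.$$
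This proves (II).

**Step 4: Proof of (III).** This step adapts the dimension count in the proof of Theorem 1(b) of CSS25.

For a supported $\mu$, let $K(\mu)$ be the set of rows that are active at every supporting $\delta$. By averaging, it is the exact active set of some supporting $\delta$. Let $\mathcal T_{K,n}=\ker(\bar M_{K,n}B_K)$. Small moves from $\mu$ along $\mathcal T_{K(\mu),n}$ remain supported. For relevant $K$, the codimension $s_K=\mathrm{rk}([B,D]_K)-\mathrm{rk}(\bar C_{n,K})$ is eventually equal to its limit counterpart. Hence $\mathcal T_{K,n}\to\mathcal T_K=\ker(M_KB_K)$.

Suppose $\mu^n$ is supported by $\delta^n$ and $v^n=\sqrt n(\mu^n-\bar\mu_n)\to v$, with $K(\mu^n)=K$ along a subsequence. Step 1 shows that $K$ is relevant. Multiplying the active equations by $\sqrt nM_{K,n}$ gives
$$M_{K,n}B_K\big[v^n+\sqrt n(\bar\mu_n-\mu_n)+\sqrt n(\bar\Pi_n-\Pi_n)\delta^n\big]=h_{K,n}.$$
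So $h_{K,n}$ converges. Let $X=Z_0+Z_1\delta^*\sim N(0,\Sigma_\infty)$. By (11),
$$v+X\in\mathcal A_K=\{x:M_KB_Kx=h_K\}.\tag{12}$$
The set $\mathcal A_K$ is a nonrandom affine subspace parallel to $\mathcal T_K$.

Apply this to $\mu^n=\hat\mu$, passing to subsequences on which $K=K(\hat\mu)$ is constant and $v^n$ converges. Optimality of $\hat\mu$ gives $v\in\Sigma_\infty\mathcal T_K^\perp$. Hence $T_n$ converges to the squared $\Sigma_\infty^{-1}$-distance from $X$ to $\mathcal A_K$. For each of the finitely many $K$, this distance is identically zero or continuously distributed. Almost surely, then, no limit point of $T_n$ equals $cv(s,\alpha)$ for any $s\ge1$.

Now suppose $\hat\eta\to0$ along such a subsequence. Since $K\subseteq\hat K$, there is a direction $\tau_n\in\mathcal T_{K,n}$ for which the last supported point $\mu^\sharp$ on the ray from $\hat\mu$ satisfies $\sqrt n(\mu^\sharp-\hat\mu)\to0$. Let $K'=K(\mu^\sharp)$, constant along a further subsequence.

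The point $\hat\mu$ is interior to a supported segment ending at $\mu^\sharp$. Averaging supporting values gives $K\subseteq K'$, so $\mathcal T_{K',n}\subseteq\mathcal T_{K,n}$. The inclusion is strict because $\tau_n\notin\mathcal T_{K',n}$. Thus $s_{K'}>s_K$. Applying (12) to $\mu^\sharp$ gives
$$X\in\mathcal A_{K'}+\Sigma_\infty\mathcal T_K^\perp.$$
This is one of finitely many nonrandom affine subspaces, each of dimension at most $k-s_{K'}+s_K<k$. The event therefore has probability zero, which proves (III).

#### A.2.2 Condition (B)

By (10), $r_n(\tilde\delta)=O_p(n^{-1/2})(1+\|\tilde\delta\|)$. So $\tilde\delta\to_p\delta^*$, and $\tilde\Sigma$ converges to the nonsingular matrix $\Sigma_\infty=G(\delta^*)\Omega_\infty G(\delta^*)'$. This proves (I). The same bound on $r_n$ then holds uniformly over $\mathcal D(\rho)$, so $w\to_p0$. The first paragraph of the proof of Lemma 2 shows that $\nu\le w$ on $\Delta$. Hence $\epsilon(\rho)\le w$, which proves (II).

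For (III), let
$$y=\sqrt n\Sigma_\infty^{-1/2}(\bar\mu_n-\mu_n),\qquad A=\Sigma_\infty^{-1/2}\tilde\Sigma^{1/2},\qquad W=y+AU.$$
Then $A\to_pI$. The polyhedron $W$ depends on the data only through $\bar\Pi_n$, and it has at most $2^{d_C}$ nonempty faces. The construction in (9) gives $y^*=y+o_p(1)$ whose projection onto $W$ is $q=y+A\hat u$, at distance $\sqrt{T_n}$. If $T_n=0$, take $y^*=y$.

Let $\Gamma$ be the face with $q$ in its relative interior, and let $N_\Gamma$ be its normal cone. Work on the event $\|A\|\le2$. If $\hat\eta<z$, then $q$ is within $2z$ of the relative boundary of $\Gamma$. In that case $y^*$ is within $2z$ of the boundary of the convex set $\Gamma+N_\Gamma$. If instead $|T_n^{1/2}-cv(s,\alpha)^{1/2}|<z$ with $z$ small, then $y^*$ is within $z$ of the boundary of the convex set $\{x:\mathrm{dist}(x,W)\le cv(s,\alpha)^{1/2}\}$.

So, outside an event of vanishing probability, the event in (III) puts $y$ within $3z$ of the boundary of one of at most $2^{d_C}+k$ convex sets determined by $\bar\Pi_n$. This condition on $\sqrt n(\bar\theta_n-\theta_n)$ is described by a fixed first-order formula. By Lemma 3, it suffices to bound its probability under the normal limit.

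Under that limit, $y$ is conditionally normal given $\bar\Pi_n$, with a fixed nonsingular variance. Such a distribution gives probability $O(z)$ to the $3z$-neighborhood of the boundary of a convex set, uniformly over convex sets (Bhattacharya and Ranga Rao, 1976, Section 3). This proves (III). ∎

### A.3 Proof of Theorem 3

Let $a_n=\sqrt n\,\mathrm{dist}(\bar\theta_n,\Theta_0)$, so $a_n\to_p\infty$. Write $v=(1,\delta')'$ and $\tilde v=(1,\tilde\delta')'$. If $\delta$ supports $\mu$, then adding $(\mu-\bar\mu_n)v'/\|v\|^2$ to the matrix $[\bar\mu_n,\bar\Pi_n]$ produces a null point. Hence
$$\sqrt n\|\mu-\bar\mu_n\|\ge a_n\|v\|.$$
The same bound holds for $(\tilde\mu,\tilde\delta)$, and first-step optimality gives $\|\tilde\mu-\bar\mu_n\|\le O_p(1)\|\mu-\bar\mu_n\|$. Also, $\|\tilde\Sigma\|=O_p(1)\|\tilde v\|^2$ and $\|\tilde\Sigma^{-1}\|=O_p(1)\|\tilde v\|^{-2}$. Therefore, uniformly over $(u,\delta)\in\mathcal P$,
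$$a_n\Big(1+\frac{\|v\|}{\|\tilde v\|}\Big)\le O_p(1)\|u\|,\qquad1+\nu(\delta)\le O_p(1)\Big(1+\frac{\|v\|}{\|\tilde v\|}\Big).$$
So $\mathcal D(c_0)$ is empty w.p.a.1. ∎

## Appendix B: Lemmas

The first lemma is a perturbation bound for the conditional chi-squared test.

**Lemma 1.** *Let $R\ge1$, $0<\ell\le1/(4R)$, $\kappa=\ell^2/(8R)$, $\eta>0$, and $a\in(0,1/2]$. Let $W\subseteq\mathbb R^N$ be a polyhedron with $\mathrm{dist}(0,W)\le\kappa$. Let $\mathcal R$ be the set of $x$ with $\|x\|\le R$ for which there exist $s\in\{1,\dots,N\}$, a point $q$, and a subspace $V$ of dimension $N-s$ such that*
$$\begin{gathered}
\max\{cv(s,a)^{1/2},\|x-q\|\}\le\mathrm{dist}(x,W)+\kappa,\\
\mathrm{dist}(q+v,W)\le\kappa\quad\text{for all }v\in V\text{ with }\|v\|\le\eta.
\end{gathered}$$
*Then $\Phi_N(\mathcal R)\le a+2\kappa+4N^{3/2}\ell/\eta$.*

*Proof.* Let $\pi(x)$ be the projection onto $W$, and let $z(x)=x-\pi(x)$. Let $r(x)$ be the codimension of the face that has $\pi(x)$ in its relative interior. The map $z$ is continuous and piecewise affine. Almost everywhere, its derivative is an orthogonal projection of rank $r(x)$ (compare Meyer and Woodroofe, 2000).

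First consider points of $\mathcal R$ with $r(x)\le s$. Since $cv(s,a)^{1/2}>\kappa$, they satisfy $r(x)\ge1$ and $\|z(x)\|\ge cv(r(x),a)^{1/2}-\kappa$. We use the conditioning argument of CS23. Let $X\sim N(\pi(0),I_N)$, and condition on $\pi(X)$ and on the direction $\omega$ of $z(X)$. The length $\tau=\|z(X)\|$ then has density proportional to
$$\tau^{r-1}\exp\{-\tau^2/2-\tau\,\omega'(\pi(X)-\pi(0))\}.$$
Since $\omega'(\pi(X)-\pi(0))\ge0$, this distribution is stochastically no larger than $\chi_r$. Chi densities are bounded by one, so these points have probability at most $a+\kappa$. Moving the mean from $\pi(0)$ to $0$ changes any probability by at most $\kappa$.

Now let $\mathcal B$ be the set of points of $\mathcal R$ that admit some $s<r(x)$. Partition $\mathbb R^N$ into cubes of diameter $\ell$. In a cube $\mathcal Q$ that meets $\mathcal B$, choose $x_1\in\mathcal B\cap\mathcal Q$ and an admissible triple $(s,q,V)$ with $s$ as small as possible. Then $r(x)>s$ throughout $\mathcal B\cap\mathcal Q$. Let $P_V$ project onto $V$. The divergence of $P_Vz$ is $\mathrm{tr}(P_V\nabla z)$. Almost everywhere it is nonnegative, and on $\mathcal B\cap\mathcal Q$ it is at least $(N-s)+r(x)-N\ge1$.

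Take any $x\in\mathcal Q$ and write $z=z(x)$. Since $z$ is normal to $W$ at $\pi(x)$, we have $z'(q+v-\pi(x))\le\kappa\|z\|$ for $v\in V$ with $\|v\|\le\eta$. Maximizing over $v$ gives
$$\eta\|P_Vz\|\le z'(x-x_1)+z'(x_1-q)-\|z\|^2+\kappa\|z\|.$$
Moreover, $\|x_1-q\|\le\|x_1-\pi(x)\|+\kappa=\|z+x_1-x\|+\kappa$. The Cauchy–Schwarz and arithmetic–geometric mean inequalities then give
$$z'(x_1-q)\le\|z\|^2+z'(x_1-x)+\tfrac12\|x_1-x\|^2+\kappa\|z\|.$$
Combining the two displays and using $\|z\|\le R+\ell+\kappa\le2R$ yields
$$\eta\|P_Vz\|\le\ell^2/2+4\kappa R=\ell^2\quad\text{on }\mathcal Q.$$

The cube has $2N$ facets and side length $\ell/\sqrt N$. By the divergence theorem,
$$\mathrm{vol}(\mathcal B\cap\mathcal Q)\le(2N^{3/2}\ell/\eta)\,\mathrm{vol}(\mathcal Q).$$
The normal density varies over $\mathcal Q$ by a factor of at most $\exp\{\ell(R+\ell)\}<2$. Summing over cubes gives $\Phi_N(\mathcal B)\le4N^{3/2}\ell/\eta$. ∎

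The next lemma is deterministic. It shows that one sample's index controls both the null set and every nearby linearization.

**Lemma 2.** *Work in the own coordinates of a sample with $\epsilon=\epsilon(\rho)<\infty$. Let $\delta^\circ$ solve a point of norm at most $\rho$, and suppose $\|y\|+\|x-y\|+\rho\epsilon\le\rho$. Let $\mathcal M$ be $\Theta_0$ or $L(y,\delta^\circ)$.*

*(a) If $x\in\mathcal M$, then $\mathrm{dist}(x,\hat L)\le\rho\epsilon$.*

*(b) If $x\in\hat L$, then $\mathrm{dist}(x,\mathcal M)\le\rho\epsilon$.*

*Proof.* Suppose $(u,\delta)\in\mathcal P$ and $\|u\|\le\rho(1+\max\{w,\nu(\delta)\})$. Then $\nu(\delta)\le w$, because $\nu(\delta)>w$ would put $\delta$ in $\mathcal D(\rho)$ and contradict the definition of $w$. Hence $\delta\in\Delta$. In particular, $\mathcal D(\rho)\subseteq\Delta$, and $\nu\le w$ on $\Delta$. By (6), $\delta^\circ\in\mathcal D(\rho)$.

Define
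$$f(x_1,E)=\begin{cases}Hx_1+Ex_1&\text{if }\mathcal M=\Theta_0,\\ Hx_1+Ey+E(\delta^\circ)(x_1-y)&\text{if }\mathcal M=L(y,\delta^\circ).\end{cases}$$
By (6), $x_1\in\mathcal M$ if and only if $(f(x_1,E(\delta)),\delta)\in\mathcal P$ for some $\delta$. Let $\mathcal X$ be the closed ball of radius $\rho\epsilon$ around $x$. For $x_1\in\mathcal X$,
$$\|f(x_1,E(\delta))\|\le\rho(1+\max\{w,\nu(\delta)\})\quad\text{for all }\delta,\tag{13}$$
$$|\lambda'(f(x_1,E(\delta))-Hx_1)|\le\rho\epsilon\quad\text{for }\delta\in\Delta,\ \lambda\in\Lambda.\tag{14}$$
Let $h(\lambda)=\sup_{u\in U}\lambda'u$.

(a) Take $\delta$ with $(f(x,E(\delta)),\delta)\in\mathcal P$. By (13), $\delta\in\Delta$. Since $HH'=I$, we have $\mathrm{dist}(x,\hat L)=\mathrm{dist}(Hx,U)$. If this is positive, it equals $\lambda'Hx-h(\lambda)$ for some unit vector $\lambda$. Then $h(\lambda)\le\rho\le t$, so $\lambda\in\Lambda$. Since $h(\lambda)\ge\lambda'f(x,E(\delta))$, the result follows from (14).

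(b) The set $\{(u,E(\delta)):(u,\delta)\in\mathcal P\}$ is a polyhedron, and $\|E(\delta)\|\le w$ on $\Delta$. So $E(\Delta)$ is nonempty, compact, and convex. For $E\in E(\Delta)$, let
$$\Psi(E)=\{E(\delta):(f(x_1,E),\delta)\in\mathcal P\text{ for some }x_1\in\mathcal X\}.$$
By (13), $\|f(x_1,E)\|\le t$, so $\Psi(E)\subseteq E(\Delta)$. The correspondence $\Psi$ has a closed graph. Its values are convex because $f$ is affine in $x_1$.

Its values are also nonempty. Otherwise, some unit vector $\lambda$ would satisfy $h(\lambda)<\lambda'f(x_1,E)\le t$ for all $x_1\in\mathcal X$, so that $\lambda\in\Lambda$. Taking $x_1=x-\rho\epsilon H'\lambda$ and using (14) would give $h(\lambda)<\lambda'Hx$. This contradicts $Hx\in U$.

Kakutani's fixed point theorem now gives $E\in\Psi(E)$. The corresponding point $x_1\in\mathcal X$ belongs to $\mathcal M$. ∎

The last lemma transfers normal bounds to asymptotically normal estimators.

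**Lemma 3.** *Let $\mathcal G_n\subseteq\mathbb R^N$ be defined by one first-order formula over the reals, with real parameters that depend on $n$. Suppose $\xi_n\to_d\xi$, where $\xi$ is normal with nonsingular variance, and $z_n\to0$. Then*
$$\limsup_n\big[P(\mathrm{dist}(\xi_n,\mathcal G_n)\le z_n)-P(\xi\in\mathcal G_n)\big]\le0.$$

*Proof.* By the Tarski–Seidenberg theorem, $\mathcal G_n$ is a Boolean combination of sign conditions on a fixed number of polynomials of bounded degree. Its boundary lies in the zero set of the product of those polynomials that are not identically zero.

Wongkew (1993) shows that, within a fixed ball, the $z$-neighborhood of the zero set of a nonzero polynomial has volume $O(z)$. The constant depends only on the degree, the dimension, and the radius. Hence $\sup_nP(\mathrm{dist}(\xi,\partial\mathcal G_n)\le z)\to0$ as $z\to0$.

Choose versions with $\xi_n\to\xi$ almost surely. If $\mathrm{dist}(\xi_n,\mathcal G_n)\le z_n$ and $\xi\notin\mathcal G_n$, then $\xi$ is within $z_n+\|\xi_n-\xi\|$ of $\partial\mathcal G_n$. The probability of this event tends to zero. ∎
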